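# Detection boundaries for exposure mapping specification on networks of any density

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exposure mapping states which treatments can affect each unit in a network experiment. A natural check of this statement correlates residuals with the treatments that the mapping omits. Existing guarantees for such checks require sparse or weak dependence, and little is known about the best attainable power. In this paper, we study Bernoulli experiments on an arbitrary network, where every unit may respond in its own way to the treatments that the mapping admits. We show that the null variance of a graph correlation exceeds its mean randomization variance by at most the *comatching number* of the neighborhoods. This factor is attained on every network and can remain bounded as degrees diverge. We then determine, on every network and up to constants, the minimax detection boundary for any given additive omitted spillover. Against convex classes of nonlinear spillovers, a weighted graph correlation is within a logarithmic factor of the best test. When the comatching number is bounded, weights from a convex program attain the boundary. On stochastic block models with $N$ units and degree $d$, where $d\gg\log N$ and $d^k\ll N$, the smallest detectable spillover at distance $k$ has order $\sqrt{d^k/N}$. No other design improves this rate.

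## 1 Introduction

Randomization justifies causal comparisons with few assumptions when units do not interact. When they are connected by a network, each outcome may depend on the whole assignment vector. Analysts usually restrict this dependence through an exposure mapping (Manski, 2013; Aronow and Samii, 2017). The most basic content of a mapping is its reach, for example that friends matter and friends of friends do not. It is therefore important to know when the experiment itself can refute this claim.

Conditional randomization tests are exact, but restrict attention to focal units and assignments (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022; Hoshino and Yanagi, 2023). Zhong (2024) uses pairwise imputation instead. Park (2026) derives orthogonality conditions from a mapping and develops their asymptotic theory under weak dependence. Gao et al. (2026) prove that no test has uniform power against all finer exposure mappings. They also give a consistent test of no interference against a linear-in-means model.

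Our starting point is Tiwari and Basu (2026), who correlate the residuals of all units with the treatments at a given graph distance. Their validity result assumes bounded degrees and needs a correction proportional to an unknown model discrepancy. In their simulations, power falls as a stochastic block model becomes larger and denser. They leave open the calibration of the correction, a theory of power for restricted alternatives, the treatment of dense graphs, and a test for the order of interactions.

We address these questions without a degree condition or a response model. Our first contribution is the exact worst-case variance inflation of a graph correlation on any given network (Theorem 1). Our second and main contribution is the minimax detection boundary on every network, with a proof that graph correlations nearly attain it (Theorem 2). The boundary is equivalent to a nuclear-norm distance for all spillovers if and only if the comatching number is bounded (Theorem 3). Our third contribution evaluates the boundary on random networks at every depth (Theorem 4). It shows that the loss of power with density is unavoidable.

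Several ingredients have precedents. Athey et al. (2018) observed that rerandomizing with outcomes held fixed can over-reject when there are direct effects; see also arXiv:2612.48689 for calibration at bounded degree. The comatching number comes from Helly-type combinatorics (Pohoata et al., 2025), and our extremal example is the parity strategy from guessing games (Riis, 2007). Spectral reweighting of exposures appears in Li and Wager (2022), who obtain the rate $\sqrt{d/N}$ for first-order effects with smooth responses. It also appears in Borusyak et al. (2026), who study linear exposure models under Schatten-norm bounds on the errors. The logarithmic bound in Theorem 2 adapts Pisier's (1980) argument for the Rademacher projection.

Section 2 sets up the testing problem, and Section 3 gives the main results. Section 4 treats random networks, and Section 5 concludes. Appendix A contains the proofs. Appendix B gives tests for the order of interactions and for the proportion-of-treated-neighbors mapping.

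## 2 Setup

### 2.1 Notation

The population is $[N]=\{1,\dots,N\}$ with $N\ge2$. A *schedule* is a fixed map $Y:\{0,1\}^N\to\mathbb R^N$ of potential outcomes. We observe $(Z,Y(Z))$.

**Assumption 1** (Randomized experiment). The $Z_j$ are independent Bernoulli$(p)$ variables, with $0<p<1$ and $q=1-p$.

Put $X_j=(Z_j-p)/\sqrt{pq}$. Then $X_j^2=1+\kappa X_j$ with $\kappa=(q-p)/\sqrt{pq}$, and $\mu:=EX_j^4=1+\kappa^2$. The products $X_S=\prod_{j\in S}X_j$ form an orthonormal basis, and we write $f=\sum_S\hat f(S)X_S$.

The Euclidean norm is $|\cdot|$, and $\|f\|^2=E|f(Z)|^2$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The $i$th coordinate vector is $\mathbf 1_i$. Constants $C$ depend only on $p$ unless stated otherwise.

The matrix $\nabla f(z)$ of marginal effects has entries
$$D_jf_i(z)=\sqrt{pq}\,\{f_i(z_{-j},1)-f_i(z_{-j},0)\}.$$
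It satisfies $E\|\nabla f\|_{\rm F}^2=\sum_S|S|\,|\hat f(S)|^2$.

### 2.2 Neighborhood systems: Methodological examples

Suppose the exposure of unit $i$ reads only the treatments in a set $A_i\subseteq[N]$, where not every $A_i$ equals $[N]$. Let $\mathcal V$ be the space of schedules $v$ in which each $v_i$ is an arbitrary function of $z_{A_i}$. If the mapping is correct, then $Y\in\mathcal V$. A test valid on $\mathcal V$ is thus valid for proportions, indicators and any other summary of these treatments.

A matrix $H$ is *admissible* if $H_{ij}=0$ whenever $j\in A_i$. For any matrix $M$, let $M^\circ$ be $M$ with these entries set to zero. The weighted graph correlation is
$$T_H(Y)=\sum_{i,j}H_{ij}\,Y_i(Z)\,X_j .$$
Up to centering and normalization, Tiwari and Basu use $H_{ij}=I\{\operatorname{dist}(i,j)=k\}$.

**Definition 1** (Comatching number). Pairs $(i_1,j_1),\dots,(i_n,j_n)$ form a *comatching* if $j_b\in A_{i_a}$ exactly when $a\ne b$. The comatching number $m$ is the largest possible $n$.

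We always have $m\le1+\max_i|A_i|$, but $m$ is often far smaller.

**Example 1.** If the $A_i$ are households or villages of any size, then $m\le2$. With three pairs, $A_{i_1}$ and $A_{i_2}$ would intersect without being equal.

**Example 2.** If the $A_i$ are balls in a tree, then $m\le2$. Among three vertices, any ball containing a farthest pair contains the third.

**Example 3.** If units lie in $\mathbb R^D$ and the $A_i$ are axis-parallel boxes, then $m\le2D$. Each $j_a$ must be the unique extreme point of the comatching in some coordinate direction.

**Example 4.** If units are paired and $A_i$ omits only the partner of $i$, then $m=N$.

### 2.3 Omitted spillovers as a hypothesis test

Fix an outcome scale $\sigma>0$ and put $\rho=\sigma\sqrt N$.

**Hypothesis 1** (Correct reach). $Y\in\mathcal V$ and $\|Y\|\le\rho$.

By Gao et al. (2026), the alternatives must be restricted. Let $\mathcal W$ be a nonempty compact convex set of admissible matrices, each with $\|W\|_{\rm F}\le\rho$.

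**Hypothesis 2** (Omitted marginal effects in $\mathcal W$). $Y=v+f$, where $v$ satisfies Hypothesis 1 and
$$Ef=0,\qquad E\|\nabla f\|_{\rm F}^2\le\rho^2,\qquad (\nabla f(z))^\circ\in\mathcal W\quad\text{for all }z.$$

This class contains the additive alternatives $v+WX$ with $W\in\mathcal W$. It also allows the omitted effects to vary across units and with the assignment.

The *risk* of a test is its largest Type I error under Hypothesis 1 plus its largest Type II error under Hypothesis 2. Let $\mathcal R(\mathcal W)$ be the infimum of the risk over all tests.

## 3 Main result

### 3.1 Graph correlation test: Finite-sample validity

If the observed outcomes are held fixed and the treatments are redrawn, $T_H$ has variance $|H^\top Y|^2$. Its true variance can be larger, because the outcomes also move with the assignment.

**Theorem 1.** For every $v\in\mathcal V$ and admissible $H$, we have $ET_H(v)=0$ and
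$$ET_H(v)^2\;\le\;E|H^\top v|^2+(m-1)\,E|H^\top(v-Ev)|^2\;\le\;m\,\|H\|_{\rm op}^2\|v\|^2. \tag{1}$$
For every system $(A_i)$, both inequalities are equalities for some nonzero $H$ and $v$. If every $v_i$ is a polynomial of degree at most $\beta$, then $m$ can be replaced by $\min(m,\beta+1)$.

*Proof.* See Appendix A.1.

**Procedure 1.** Fix a level $\alpha$ and a nonzero admissible $H$.

1. Choose residuals $R$. Either take $R=Y$, or subtract a prespecified function of $Z_{A_i}$ from each $Y_i$ and clip the result to $[-\sigma,\sigma]$.
2. Reject if $T_H(R)\ge\|H\|_{\rm op}\,\rho\sqrt{m/\alpha}$.

By (1) and Chebyshev's inequality, the procedure has level $\alpha$ under Hypothesis 1 at every sample size. With clipped residuals it has level $\alpha$ on all of $\mathcal V$, with no bound on the outcomes. Any upper bound on $m$ may be used in place of $m$.

**Remark 1.** Suppose a fixed working model leaves residuals whose assignment-dependent part has root mean square at most $s$. By (1), the discrepancy adds at most $\|H\|_{\rm op}\,s\sqrt{(m-1)N}$ to the standard deviation. On the same scale, the sensitivity correction of Tiwari and Basu has order $sN$.

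### 3.2 Detection boundary

**Definition 2** (Detectability norm). For a schedule $F$, let
$$\gamma(F)=\inf\Big\{\sum_l\|a_l\|\,\|v_l\|:\ F(z)=\sum_la_l(z)v_l(z)\ \text{for all }z\Big\},$$
where the sums are finite, $v_l\in\mathcal V$, and the $a_l$ are arbitrary scalar functions. Write $\gamma(W)=\gamma(WX)$ and $\gamma(\mathcal W)=\min_{W\in\mathcal W}\gamma(W)$.

Such a decomposition expresses $F$ through correctly specified schedules whose coefficients depend on the assignment. One experiment sees each coefficient only once. It therefore cannot tell a small $a_l(Z)$ from an unknown constant. The next theorem shows that, for a given additive spillover, this is the only obstruction to detection.

**Theorem 2.** Let the system $(A_i)$ be arbitrary, and put $\gamma=\gamma(\mathcal W)$.

(a) $\mathcal R(\mathcal W)\ge1-2(\gamma/\rho)^{2/3}$.

(b) If $\mathcal W=\{W\}$, then $\mathcal R(\mathcal W)\le C\rho/\gamma$.

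(c) For every $\mathcal W$, there are an admissible $H$ and a threshold $c$ such that the test $I\{T_H(Y)\ge c\}$ has risk at most $C\rho\log N/\gamma$.

*Proof.* See Appendix A.3.

Along any sequence of networks, the minimax risk against $W$ thus tends to one if $\gamma(W)\ll\sigma\sqrt N$ and to zero if $\gamma(W)\gg\sigma\sqrt N$. Part (a) covers every test, including conditional randomization tests. By part (c), none of them improves on the best graph correlation by more than a factor of order $\log N$ in effect size.

### 3.3 Test statistic

The norm $\gamma$ involves exponentially many variables. A tractable substitute is
$$\nu(\mathcal W)=\max_{\substack{H\text{ admissible}\\ \|H\|_{\rm op}\le1}}\ \min_{W\in\mathcal W}\langle H,W\rangle=\min\{\|M\|_*:\ M^\circ\in\mathcal W\}. \tag{2}$$
The equality follows from the minimax theorem and the duality of the operator and nuclear norms. When $\mathcal W$ is given by linear inequalities, (2) is a semidefinite program whose size is polynomial in $N$ and the number of inequalities.

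**Theorem 3.** Let the system $(A_i)$ be arbitrary, and put $\nu=\nu(\mathcal W)$.

(a) $\nu/\sqrt m\le\gamma(\mathcal W)\le2\nu$.

(b) If $\nu\ge2\rho\sqrt{m/\alpha}$, then Procedure 1 with $R=Y$ and a maximizer $H$ of (2) has power at least $1-Cm\rho^2/\nu^2$ under Hypothesis 2. In particular, $\mathcal R(\mathcal W)\le Cm\rho^2/\nu^2$.

(c) Some admissible $W\ne0$ satisfies $\gamma(W)\le\nu(\{W\})/\sqrt{pq\,m}$.

*Proof.* See Appendix A.4.

**Remark 2.** Theorem 3 gives the price of not having a response model. If responses to the admitted treatments are additive, with unit-specific coefficients, then (1) holds with $2$ in place of $m$. In that case $\nu\gg\rho$ suffices for detection on every network. For bounded $m$, the same condition suffices with arbitrary responses. If $m\to\infty$, a multiple of the matrix in (c) is detectable under additive responses and undetectable under arbitrary ones.

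## 4 Dense random networks: Depth of spillover effects

Fix $k\ge1$ and take $A_i=\{j:\operatorname{dist}(i,j)<k\}$. Let $n_i$ be the number of units at distance exactly $k$ from $i$, and let $\bar Z_i$ be the treated proportion among them. Set $\bar Z_i=p$ if $n_i=0$. We begin with a bound that does not need Assumption 1.

**Proposition 1.** Consider any network and any design. Every test of $Y_i=c_i$ against $Y_i=c_i+\tau(\bar Z_i-p)$, with unknown baselines $|c|\le\rho$, has risk at least
$$1-2\Big(\frac{\tau^2}{\sigma^2}\sum_{i:\,n_i>0}\frac1{n_i}\Big)^{1/3}.$$

*Proof.* See Appendix A.5.

The null in Proposition 1 is sharp, so the bound also applies to an oracle who knows the residuals. On random networks, its rate is attainable without any knowledge of the responses.

**Assumption 2** (Random network). Edges are independent with probabilities in $[d/N,Ld/N]$, where $L$ is fixed, $d/\log N\to\infty$ and $d^k=o(N)$.

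This includes stochastic block models whose connection probabilities have bounded ratios.

**Hypothesis 3** (Spillover of size $\tau$ at depth $k$). Fix $K\ge1$, and let $0<\tau\le\sigma$. At every assignment, treating $j$ raises $Y_i$ by an amount in $[\tau/n_i,K\tau/n_i]$ if $\operatorname{dist}(i,j)=k$. It has no effect if $\operatorname{dist}(i,j)>k$. The schedule $v_i=E[Y_i\mid Z_{A_i}]$ satisfies $\|v\|\le\rho$ and is otherwise unrestricted.

**Theorem 4.** Let $\mathcal R$ be the minimax risk for Hypothesis 1 against Hypothesis 3, and put
$$\theta=\frac{\tau^2N}{\sigma^2d^k}.$$
Under Assumptions 1 and 2, there is $C=C(p,k,L)$ such that, with probability tending to one over the network,
$$m\le C\qquad\text{and}\qquad 1-C\theta^{1/3}\le\mathcal R\le C/\theta .$$

*Proof.* See Appendix A.6.

### 4.1 Discussion

The detection boundary is $\tau\asymp\sigma\sqrt{d^k/N}$. By Proposition 1, the rate cannot be improved by knowing the residuals, by assuming a coarser mapping, or by changing the design. The theorem allows null neighborhoods of size up to $o(N^{1-1/k})$. For $k\ge3$, two units can then share a diverging number of admitted treatments on average.

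The result also accounts for the power loss reported by Tiwari and Basu for second-order spillovers. Their block model has $(N,d)=(500,3.6)$ and $(1000,7.1)$, so $N/d^2$ falls from about 39 to about 20. As a heuristic check, a two-sided 5% normal test with noncentrality $\tau\sqrt{pqN}/d$, at their values $\tau=1.2$ and $p=1/2$, has power 0.96 and 0.76. They report about 0.96 and 0.77.

## 5 Conclusion

We have characterized how large an omitted spillover must be for one experiment to detect it. The cost of arbitrary unit-specific responses is governed by the comatching number. On random networks this cost is bounded, and density hurts only because averaging over many units weakens the signal.

The results concern rates. The Chebyshev threshold is conservative, and our bound on $m$ in Theorem 4 is a large constant obtained from Ramsey theory. The lower bounds concern outcomes bounded in mean square. We do not know whether the logarithm in Theorem 2(c) is necessary, or whether near-optimal weights can be computed efficiently when $m$ is large.

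## References

- Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* 41.
- Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.
- Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *J. Amer. Statist. Assoc.* 113.
- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Basse, G., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika* 106.
- Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.
- *Calibrating regression and permutation tests for network spillovers.* arXiv:2612.48689.
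- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference* 11.
- Erdős, P. and Rado, R. (1950). A combinatorial theorem. *J. London Math. Soc.* 25.
- Fabiański, G., Pilipczuk, M., Siebertz, S. and Toruńczyk, S. (2019). Progressive algorithms for domination and independence. *STACS*.
- Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
- Hoshino, T. and Yanagi, T. (2023). Randomization test for the specification of interference structure. arXiv:2301.05580.
- Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.* 50.
- Manski, C. F. (2013). Identification of treatment response with social interactions. *Econom. J.* 16.
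- Park, Y. (2026). A design-based approach to testing and inference in (quasi-)experiments with spillovers. arXiv:2607.08640.
- Pisier, G. (1980). Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle 1979–1980*, École Polytechnique.
- Pohoata, C., Yang, K. and Zhang, S. (2025). Colorful Helly via induced matchings. arXiv:2501.17149.
- Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probab. Surv.* 5.
- Puelz, D., Basse, G., Feller, A. and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. *J. R. Stat. Soc. B* 84.
- Riis, S. (2007). Information flows, graphs and their guessing numbers. *Electron. J. Combin.* 14.
- Tiwari, S. and Basu, P. (2026). Randomization tests for model specification in causal inference under network interference. arXiv:2608.22890.
- Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.

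# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Put $u=H^\top v$. By admissibility, $u_j$ does not depend on $Z_j$. The coefficient of $X_B$ in $T_H(v)=\sum_jX_ju_j$ is therefore
$$\sum_{j\in B}\hat u_j(B\setminus\{j\}). \tag{3}$$
It vanishes for $B=\emptyset$, so the mean is zero.

If the term indexed by $j$ is nonzero, some unit $i(j)$ has $H_{i(j)j}\ne0$ and $\hat v_{i(j)}(B\setminus\{j\})\ne0$. Hence $j\notin A_{i(j)}$ and $B\setminus\{j\}\subseteq A_{i(j)}$. The pairs $(i(j),j)$ form a comatching, so (3) has at most $m$ nonzero terms. For degree at most $\beta$, a nonzero term also forces $|B|\le\beta+1$.

Singletons $B$ contribute $|Eu|^2$ to the second moment. By the Cauchy–Schwarz inequality, larger sets contribute at most $mE|u-Eu|^2$. This proves (1).

For equality, take a comatching of size $m$. The $i_a$ are distinct, and so are the $j_a$. Put
$$B=\{j_1,\dots,j_m\},\qquad H=\sum_a\mathbf 1_{i_a}\mathbf 1_{j_a}^\top,\qquad v=\sum_aX_{B\setminus\{j_a\}}\mathbf 1_{i_a}.$$
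Then $T_H(v)=mX_B$, $\|H\|_{\rm op}=1$ and $\|v\|^2=m$. Both ends of (1) equal $m^2$. ∎

### A.2 Three lemmas

The first lemma is a form of the standard bound for the discrete Skorohod integral (see Privault, 2008).

**Lemma 1.** For any $u:\{0,1\}^N\to\mathbb R^N$, the variable $\delta(u)=\sum_j(X_ju_j-D_ju_j)$ satisfies
$$E\delta(u)^2\le\mu\sum_S(|S|+1)|\hat u(S)|^2 .$$
Consequently, for any matrix $H$ and any schedule $f$ with $Ef=0$,
$$E\big(T_H(f)-\langle H,\nabla f(Z)\rangle\big)^2\le2\mu\|H\|_{\rm op}^2\,E\|\nabla f\|_{\rm F}^2. \tag{4}$$

*Proof.* Write $u_j=E[u_j\mid Z_{-j}]+X_jD_ju_j$ and use $X_j^2=1+\kappa X_j$. The coefficient of $X_B$ in $\delta(u)$ is
$$\sum_{j\in B}\big\{\hat u_j(B\setminus\{j\})+\kappa\hat u_j(B)\big\}.$$
Its square is at most $\mu|B|\sum_{j\in B}\{\hat u_j(B\setminus\{j\})^2+\hat u_j(B)^2\}$. On summing over $B$, each $\hat u_j(S)^2$ appears once, with weight at most $\mu(|S|+1)$. For (4), take $u=H^\top f$ and use $|S|+1\le2|S|$ for nonempty $S$. ∎

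**Lemma 2.** Consider any design and any linear space $\mathcal V$ of schedules, with $\|\cdot\|$ and $\gamma$ defined from them. Every test of $Y=v$ against $Y=v+F$, where $v\in\mathcal V$ and $\|v\|\le\rho$, has risk at least $1-2(\gamma(F)/\rho)^{2/3}$.

*Proof.* We use Le Cam's method. Take a decomposition $F=\sum_la_lv_l$ of cost $g>0$. Rescale its terms so that $\sum_l\|a_l\|^2=\sum_l\|v_l\|^2=g$. (Terms of zero cost can be given arbitrarily small norms.)

Let $\xi_l$ be independent standard normal variables, independent of $Z$. For $x>0$, put $t=x\rho/\sqrt g$ and $V=t\sum_l\xi_lv_l\in\mathcal V$. Markov's inequality gives $P(\|V\|>\rho)\le x^2$.

Use $V$ as a prior under the null and $V+F$ under the alternative. Given $Z=z$,
$$V(z)+F(z)=t\sum_l\{\xi_l+a_l(z)/t\}\,v_l(z).$$
The two conditional laws are images under the same map of Gaussian vectors whose means differ by $a(z)/t$. Their total variation distance is at most $|a(z)|/(t\sqrt{2\pi})$. Averaging over $z$, every test has risk at least
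$$1-2x^2-\frac{g}{x\rho\sqrt{2\pi}}.$$
Take $x=(g/\rho)^{1/3}/2$ and let $g\downarrow\gamma(F)$. ∎

Define the noise operator $P_t$ by $P_tX_S=t^{|S|}X_S$, and put $r=\min(p,q)$.

**Lemma 3.** The function $\gamma$ is a norm on schedules. For every schedule $F$, every $v\in\mathcal V$, every matrix $M$ and every $t\in[-r,1]$,
$$\gamma(F)\le\sqrt N\|F\|,\qquad\gamma(v)\le\|v\|,\qquad\gamma(MX)\le\|M\|_*,\qquad\gamma(P_tF)\le\gamma(F).$$

*Proof.* Homogeneity and the triangle inequality are immediate, and $\gamma(F)\ge E|F|$. Constant vectors belong to $\mathcal V$. The first three bounds thus follow from $F=\sum_iF_i\mathbf 1_i$, from $v=1\cdot v$, and from the singular value decomposition of $M$.

For the last bound, let $x(z)=(z-p)/\sqrt{pq}$. For $t\in[-r,1]$, the formula
$$Q(z,z')=P(Z_1=z')\{1+t\,x(z)x(z')\}$$
defines a Markov kernel on $\{0,1\}$. It preserves the Bernoulli law and maps $x$ to $tx$. Draw independent random maps $\omega_j:\{0,1\}\to\{0,1\}$ with $\omega_j(z)\sim Q(z,\cdot)$, and let $\omega$ act coordinatewise.

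Then $P_tF=E_\omega[F\circ\omega]$ and $E_\omega\|F\circ\omega\|^2=\|F\|^2$. Also $v\circ\omega\in\mathcal V$ whenever $v\in\mathcal V$. Hence
$$\gamma(P_t(av))\le E_\omega\big[\|a\circ\omega\|\,\|v\circ\omega\|\big]\le\|a\|\,\|v\|.$$
Apply this to each term of a decomposition. ∎

### A.3 Proof of Theorem 2

**Part (a).** Apply Lemma 2 to $F=WX$, where $W$ minimizes $\gamma$ over $\mathcal W$.

**Part (b).** We may assume $\gamma\ge4\rho$. Under Hypothesis 2, $f-WX$ belongs to $\mathcal V$ and is orthogonal to $WX$. Its norm is thus at most $\|f\|\le\rho$. So $Y=v'+WX$ with $v'\in\mathcal V$ and $\|v'\|\le2\rho$.

By duality, there is a schedule $h$ such that
$$E\langle h,WX\rangle=\gamma,\qquad|E\langle h,F\rangle|\le\gamma(F)\quad\text{for all }F.$$
Put $t=\sqrt{\rho/\gamma}\le1/2$ and use the statistic $U=\langle P_th(Z),Y(Z)\rangle$. Since $P_t$ is self-adjoint, testing against $F=av$ and using Lemma 3 gives
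$$\|\langle h,v\rangle\|\le\|v\|,\qquad\|\langle P_th,v\rangle\|\le\|v\|\qquad(v\in\mathcal V). \tag{5}$$

It remains to show that the smoothing makes the signal concentrate. Let $w_j$ be the columns of $W$, and put $u=W^\top P_th$. Then
$$\langle P_th,WX\rangle=\delta(u)+\sum_jD_ju_j.$$
Applying (5) to the constant schedules $w_j$ gives $\|W^\top h\|\le\|W\|_{\rm F}\le\rho$. Since $(|S|+1)t^{2|S|}\le1$, Lemma 1 gives $\|\delta(u)\|\le\sqrt\mu\,\rho$. Further,
$$\sum_jD_ju_j=\sum_St^{|S|+1}c_SX_S,\qquad c_S=\sum_{j\notin S}\langle\hat h(S\cup\{j\}),w_j\rangle,\qquad c_\emptyset=\gamma .$$
We claim that
$$\sum_S4^{-|S|}c_S^2\le4\gamma^2. \tag{6}$$

Fix a scalar function $a$ with $\|a\|\le1$. For $J\subseteq[N]$, put $a_J=E[a\mid Z_J]$ and $F_J=a_J\,E[WX\mid Z_{J^c}]$. If $WX=\sum_la_lv_l$ and $Z'$ is an independent assignment, then
$$F_J(z)=E_{Z'}\sum_l\big\{a_J(z_J)\,a_l(Z'_J,z_{J^c})\big\}\,v_l(Z'_J,z_{J^c}).$$
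For fixed $Z'$, the last factor belongs to $\mathcal V$. The two factors in braces depend on disjoint coordinates, so the norm of their product is the product of their norms. The Cauchy–Schwarz inequality over $Z'$ now gives $\gamma(F_J)\le\gamma$.

Averaging over a uniformly random $J$, we obtain
$$\gamma\ge E_JE\langle h,F_J\rangle=\sum_S\hat a(S)\,2^{-|S|-1}c_S .$$
Maximizing over $a$ proves (6).

By (6), $\sum_jD_ju_j$ has mean $t\gamma$ and variance at most $t^2(2t)^2\cdot4\gamma^2=16\rho^2$. Thus $\|U\|\le\rho$ under the null, and $\|U-t\gamma\|\le(6+\sqrt\mu)\rho$ under the alternative. Reject when $U\ge t\gamma/2$. Since $(t\gamma)^2=\rho\gamma$, Chebyshev's inequality bounds the risk by $C\rho/\gamma$.

**Part (c).** For admissible $H$, define
$$\lambda(H)=\sup\{E|T_H(v)|:\ v\in\mathcal V,\ \|v\|\le1\}.$$
For $y\in\mathbb R^N$ we have $E\langle y,X\rangle^4\le(3+\mu)|y|^4$. Hölder's inequality then gives $E|\langle y,X\rangle|\ge|y|/\sqrt{3+\mu}$. Taking $v$ constant yields
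$$\|H\|_{\rm op}\le\sqrt{3+\mu}\;\lambda(H). \tag{7}$$
So $\lambda$ is a norm on admissible matrices. Let $\lambda^*$ be its dual.

Let $\mathcal K$ be the convex hull of the schedules $av$ with $\max_z|a(z)|\le1$, $v\in\mathcal V$ and $\|v\|\le1$. This set is compact and symmetric. Put $M_F=E[FX^\top]$. Then $\lambda(H)=\max_{F\in\mathcal K}\langle H,M_F\rangle$, so the unit ball of $\lambda^*$ is $\{M_F^\circ:F\in\mathcal K\}$. Every $F\in\mathcal K$ has $\gamma(F)\le1$ and $\|F\|\le1$, and $M_FX$ is its part of degree one.

Let $n=\lceil\log_2N\rceil$. Bernstein's inequality states that $|\pi'(0)|\le(n/r)\max_{[-r,r]}|\pi|$ for polynomials $\pi$ of degree at most $n$. By the Hahn–Banach theorem, there is a signed measure $\eta$ on $[-r,r]$, of total variation at most $n/r$, such that
$$\int t^s\,d\eta(t)=I\{s=1\}\qquad(0\le s\le n).$$
For $s>n$, the integral is at most $nr^n\le n2^{-n}$ in absolute value. Hence $\|M_FX-\int P_tF\,d\eta\|\le n2^{-n}$ for $F\in\mathcal K$, and Lemma 3 gives
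$$\gamma(M_FX)\le n/r+\sqrt N\,n2^{-n}\le C\log N .$$
The schedule $(M_F-M_F^\circ)X$ belongs to $\mathcal V$ and has norm at most one. We conclude that $\gamma(W)\le C\log N\cdot\lambda^*(W)$ for every admissible $W$.

By the minimax theorem, some $H$ with $\lambda(H)\le1$ satisfies
$$\min_{W\in\mathcal W}\langle H,W\rangle=\min_{W\in\mathcal W}\lambda^*(W)=:\ell\ \ge\ \frac{\gamma}{C\log N}.$$
Under the null, $E|T_H(Y)|\le\rho$. Under the alternative, $\langle H,\nabla f(z)\rangle\ge\ell$ for all $z$, while (4) and (7) give $E|T_H(Y)-\langle H,\nabla f\rangle|\le C\rho$. Reject when $T_H(Y)\ge\ell/2$ and apply Markov's inequality. ∎

### A.4 Proof of Theorem 3

**Part (a).** If $M^\circ=W$, then $(M-W)X\in\mathcal V$. Lemma 3 gives
$$\gamma(W)\le\|M\|_*+\|M-W\|_{\rm F}\le2\|M\|_* .$$
Conversely, let $H$ maximize (2), and let $WX=\sum_la_lv_l$ with $W\in\mathcal W$. By Theorem 1,
$$\nu\le\langle H,W\rangle=ET_H(WX)=\sum_lE[a_lT_H(v_l)]\le\sqrt m\sum_l\|a_l\|\,\|v_l\|.$$

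**Part (b).** The threshold is at most $\nu/2$. Under Hypothesis 2 we have $\langle H,\nabla f\rangle\ge\nu$. By (1) and (4),
$$\|T_H(Y)-\langle H,\nabla f\rangle\|\le(\sqrt m+\sqrt{2\mu})\rho .$$
Chebyshev's inequality gives the power bound. For the risk bound, take $\alpha=4m\rho^2/\nu^2$; the bound is trivial if this exceeds one.

**Part (c).** Take a comatching of size $m$ and put $W=\sum_a\mathbf 1_{i_a}\mathbf 1_{j_a}^\top$. Choosing $H=W$ and $M=W$ in (2) shows that $\nu(\{W\})=m$. With $\varepsilon_j=2Z_j-1$,
$$\sum_a\varepsilon_{j_a}\mathbf 1_{i_a}=\Big(\prod_b\varepsilon_{j_b}\Big)\sum_a\Big(\prod_{b\ne a}\varepsilon_{j_b}\Big)\mathbf 1_{i_a}.$$
This is a scalar function of norm one times an element of $\mathcal V$ of norm $\sqrt m$. Since $X_j=(\varepsilon_j+q-p)/(2\sqrt{pq})$, we get $\gamma(W)\le\sqrt{m/(pq)}$.

For Remark 2, multiply $W$ by $\rho m^{-3/4}$. Its Frobenius norm is then at most $\rho$, with $\nu/\rho=m^{1/4}$ and $\gamma/\rho\le Cm^{-1/4}$. ∎

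### A.5 Proof of Proposition 1

The omitted term is $F=\sum_j(Z_j-p)w_j$, where $(w_j)_i=\tau/n_i$ if $\operatorname{dist}(i,j)=k$ and is zero otherwise. Take $\mathcal V$ to be the constant schedules. Under any design $\|Z_j-p\|\le1$, so
$$\gamma(F)\le\sum_j|w_j|\le\tau\sqrt N\Big(\sum_{i:\,n_i>0}1/n_i\Big)^{1/2}.$$
Apply Lemma 2. ∎

### A.6 Proof of Theorem 4

Here $c$ and $C$ depend on $p$, $k$ and $L$. We write "with high probability" for probability tending to one.

Generate the network $G$ in two stages. Draw a graph $G^+$ with doubled edge probabilities, give its edges independent uniform signs, and keep the positive edges.

**Step 1: Neighborhood sizes.** By Chernoff's inequality, with high probability all degrees are at most $2Ld$ in $G$ and at most $4Ld$ in $G^+$.

Reveal the spheres around $i$ in $G$ one at a time. Suppose the sphere of radius $s<k$ has $x\ge1$ vertices, and the ball has at most $2(2Ld)^s=o(N/d)$ vertices. Each remaining vertex joins the next sphere independently, with probability at least $(1-o(1))xd/N$. That sphere has at least $xd/2$ vertices, except with probability $e^{-cd}$. A union bound gives, with high probability,
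$$(d/2)^k\le n_i\le(2Ld)^k,\qquad|A_i|\le2(2Ld)^{k-1}\qquad\text{for all }i. \tag{8}$$
The alternatives in Proposition 1 satisfy Hypothesis 3. The lower bound on $\mathcal R$ follows.

**Step 2: Reduction to Theorem 3.** Let $\mathcal W$ consist of the matrices with entries in $\sqrt{pq}\,[\tau/n_i,K\tau/n_i]$ at distance $k$ and zero elsewhere. By (8), their Frobenius norms are at most $\rho$ for large $N$.

Under Hypothesis 3, put $f=Y-v$. Then $Ef=0$ and $(\nabla f)^\circ\in\mathcal W$. If $\hat f_i(S)\ne0$, then $S\not\subseteq A_i$, so $|S|\le(|A_i|+1)|S\setminus A_i|$. Therefore, for large $N$,
$$\sum_jE(D_jf_i)^2\le(|A_i|+1)\sum_{j\notin A_i}E(D_jY_i)^2\le\frac{(|A_i|+1)K^2\tau^2}{n_i}\le\sigma^2 .$$
Thus Hypothesis 2 holds. By Theorem 3(b), it suffices to prove that $\nu(\mathcal W)\ge c\tau Nd^{-k/2}$ and $m\le C$.

**Step 3: The bound on $\nu$.** Call $(i,j)$ *good* if $G^+$ contains exactly one path of length at most $k$ from $i$ to $j$, and this path has length $k$. For good pairs, let $H_{ij}$ be the product of the signs along the path. Otherwise put $H_{ij}=0$.

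The matrix $H$ is symmetric and admissible. If a good pair is at distance $k$ in $G$, its path lies in $G$, so $H_{ij}=1$.

Consider a pair at distance $k$ in $G$ that is not good. It is joined in $G^+$ by a path of length $k$ and by a second path of length at most $k$. The second path contains a detour between two vertices of the first, sharing no edge or interior vertex with it. The expected number of paths of length $k$ with such a detour is at most
$$N(2Ld)^k\,(k+1)^2\sum_{\ell=1}^k\frac{(2Ld)^\ell}{N}=o(Nd^k).$$
By Markov's inequality and (8), with high probability at least $cNd^k$ pairs at distance $k$ are good. Hence $\langle H,W\rangle\ge c\tau N$ for all $W\in\mathcal W$.

Now condition on $G^+$, with maximum degree $\Delta\le4Ld$, and let $\Sigma$ be its signed adjacency matrix. For every integer $n\ge1$,
$$E\operatorname{tr}H^{2n}\le E\operatorname{tr}\Sigma^{2kn}\le N\,E\|\Sigma\|_{\rm op}^{2kn}.$$
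Indeed, the second trace sums sign products over all closed walks of length $2kn$. The first sums over a subset of these walks, and each product has expectation zero or one.

Bandeira and van Handel (2016, Corollary 3.12) show that
$$P(\|\Sigma\|_{\rm op}\ge3\sqrt\Delta+x)\le Ne^{-x^2/c_0}\qquad(x\ge0)$$
for a universal $c_0$. Take $n=\lceil\log N\rceil$. Since $d\gg\log N$, integration gives $E\|\Sigma\|_{\rm op}^{2kn}\le(Cd)^{kn}$. By Markov's inequality, $\|H\|_{\rm op}\le e(Cd)^{k/2}$ except with probability $1/N$. Inserting $H/\|H\|_{\rm op}$ in (2) gives $\nu(\mathcal W)\ge c\tau Nd^{-k/2}$.

**Step 4: The bound on $m$.** For $k=1$, Example 1 applies, so let $k\ge2$. Related bounds for distance neighborhoods in sparse graph classes appear in Fabiański et al. (2019).

Put $g=2k+1$. Call a subgraph a *frame* if it arises from the complete bipartite graph $K_{g,g}$ by replacing all edges with internally disjoint paths of a common length $\ell\le k-1$. Since $d^{k-1}\le N^{1-1/k}$, the expected number of frames in $G$ is at most
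$$kN^{2g}\big(L^kN^{-1/k}\big)^{g^2}\to0.$$
It remains to show that a sufficiently large comatching, of size depending only on $k$, forces a frame.

For $a<b$, choose a shortest path $\Pi_{ab}$ from $i_a$ to $j_b$. By Ramsey's theorem, we may pass to a large set of indices on which all these paths have the same length $\ell_0\le k-1$.

We use the canonical Ramsey theorem of Erdős and Rado (1950). For every $n$, any function on the pairs $a<b$ of a sufficiently large ordered set has one of four forms on some subset of size $n$. It is constant, an injective function of $a$, an injective function of $b$, or an injective function of the pair.

Apply this theorem to the vertex at each position of $\Pi_{ab}$ in turn. Relabel the surviving indices as $1,\dots,2n$, with $n$ as large as required.

No position is constant. If position $s$ always held the vertex $x$, then $\Pi_{23}$ and $\Pi_{12}$ would give
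$$\operatorname{dist}(i_2,j_2)\le\operatorname{dist}(i_2,x)+\operatorname{dist}(x,j_2)=s+(\ell_0-s)<k,$$
contrary to $j_2\notin A_{i_2}$.

The first position is an injective function of $a$, and the last is an injective function of $b$. Hence there are positions $s<s'$ of these two respective forms such that all positions between them are injective in the pair.

Draw $a_1,\dots,a_g$ uniformly from $\{1,\dots,n\}$ and $b_1,\dots,b_g$ uniformly from $\{n+1,\dots,2n\}$, all independently. The segments of the paths $\Pi_{a_ub_w}$ between positions $s$ and $s'$ form a frame unless two of its vertices coincide.

Two vertices on a common segment are distinct. For any other two, one is an injective function of a sampled index on which the other does not depend. They therefore coincide with probability at most $1/n$. The number of vertices depends only on $k$, so a frame exists when $n$ is large enough. ∎

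## B Additional results

### B.1 Testing the order of interactions

Let $\mathcal V_\beta$ consist of the schedules in $\mathcal V$ of degree at most $\beta$. This is the low-order model of Cortez-Rodriguez et al. (2023). Tiwari and Basu note that it can have too many coefficients for their procedure. The following test estimates none of them.

Put $n=\beta+1$. Let $\mathcal F\subseteq\mathcal V_n$ be a nonempty compact convex set of schedules with $\|f\|\le\rho$ that are homogeneous of degree $n$ in $X$. We test $Y=v$ against $Y=v+f$, where $v\in\mathcal V_\beta$, $\|v\|\le\rho$ and $f\in\mathcal F$.

For any schedule $h$ homogeneous of degree $n$, define a matrix $\mathbf H$ as follows. Its rows are the pairs $(i,J)$ with $J\subseteq A_i$ and $|J|\le\beta$. Its columns are the sets $U$ with $1\le|U|\le n$. The entry is $\hat h_i(J\cup U)$ if $J$ and $U$ are disjoint with $|J|+|U|=n$, and zero otherwise. Let
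$$\nu_\beta=\max_{\|\mathbf H\|_{\rm op}\le1}\ \min_{f\in\mathcal F}E\langle h,f\rangle .$$

**Theorem 5.** On every network, the minimax risk satisfies
$$1-C(\nu_\beta/\rho)^{2/3}\le\mathcal R\le C\rho^2/\nu_\beta^2,$$
where $C$ depends only on $p$ and $\beta$.

*Proof.* From $X_j^2=1+\kappa X_j$,
$$X_SX_{S'}=\sum_{J\subseteq S\cap S'}\kappa^{|U\cap U'|}X_{U\cup U'},\qquad U=S\setminus J,\quad U'=S'\setminus J .$$
For $y\in\mathcal V_n$, put $x^{U'}_{(i,J)}=\hat y_i(J\cup U')\,I\{J\cap U'=\emptyset\}$. For $B\ne\emptyset$, the coefficient of $X_B$ in $\langle h,y\rangle$ is
$$\sum_{U\cup U'=B,\ U\ne\emptyset}\kappa^{|U\cap U'|}(\mathbf H^\top x^{U'})_U .$$
The case $U=\emptyset$ does not occur, because it forces $|J|=n$ and hence $B=\emptyset$. Since $|B|\le2n$, the sum has a bounded number of terms. Thus
$$\operatorname{Var}\langle h,y\rangle\le C\sum_{U'}|\mathbf H^\top x^{U'}|^2\le C2^n\|\mathbf H\|_{\rm op}^2\|y\|^2 .$$
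For a maximizing $h$, the mean of $\langle h,Y\rangle$ is zero under the null and at least $\nu_\beta$ under the alternative. Rejecting above $\nu_\beta/2$ gives the upper bound.

For the lower bound, the minimax theorem gives $f\in\mathcal F$ with $E\langle h,f\rangle\le\nu_\beta\|\mathbf H\|_{\rm op}$ for all $h$. By the Hahn–Banach theorem, some $\mathbf M$ with $\|\mathbf M\|_*\le\nu_\beta$ satisfies $\langle\mathbf M,\mathbf H\rangle=E\langle h,f\rangle$ for all $h$. Set to zero the entries of $\mathbf M$ with $|J|+|U|\ne n$. This is a block-diagonal projection, so both properties are preserved.

Put $F_i=\sum_{J,U}\mathbf M_{(i,J),U}X_JX_U$, and define $\gamma$ from $\mathcal V_\beta$. The singular value decomposition of $\mathbf M$ gives $\gamma(F)\le\nu_\beta$. Terms in which $J$ and $U$ overlap have degree below $n$. So $F$ has degree at most $n$, and its part of degree $n$ is $f$.

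Lagrange interpolation gives $f=\sum_{s=0}^nc_sP_{s/n}F$, with coefficients depending only on $n$. Coordinatewise substitutions preserve $\mathcal V_\beta$, so the proof of Lemma 3 shows that each $P_{s/n}$ contracts $\gamma$. Hence $\gamma(f)\le C\nu_\beta$, and Lemma 2 applies. ∎

### B.2 Proportion of treated neighbors

Let $N_i$ be the set of neighbors of $i$, and put $A_i=N_i\cup\{i\}$. Let $\mathcal V_e$ consist of the schedules in which $v_i$ is an arbitrary function of $e_i=(Z_i,\sum_{j\in N_i}Z_j)$. This mapping can fail even when its reach is correct, because some neighbors may matter more than others.

Call $H$ *balanced* if $H_{ii}=0$ and $\sum_{j\in N_i}H_{ij}=0$ for every $i$. Let $\mathcal W$ be a nonempty compact convex set of balanced matrices with $\|W\|_{\rm F}\le\rho$. We test $Y=v$ against $Y=v+WX$, where $v\in\mathcal V_e$, $\|v\|\le\rho$ and $W\in\mathcal W$. Define $\nu_e$ by the maximum in (2), taken over balanced matrices.

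**Theorem 6.** Let $b\ge2$, and suppose that no $b$ units have $b$ common elements in their sets $A_i$. Then
$$1-4(\nu_e/\rho)^{2/3}\le\mathcal R\le Cb^2\rho^2/\nu_e^2 .$$

For independent edges with probabilities at most $N^{-\epsilon}$, the condition holds with high probability for a constant $b$. Indeed, its failure gives a copy of $K_{s,s}$ with $s=\lfloor b/2\rfloor$, and the expected number of copies is at most $N^{2s-\epsilon s^2}$.

*Proof.* A matrix orthogonal to all balanced matrices has row $i$ supported on $A_i$ and constant on $N_i$. It therefore generates a linear schedule in $\mathcal V_e$. The first argument in Appendix A.4, with orthogonal projection onto balanced matrices in place of $M^\circ$, gives $\gamma(\mathcal W)\le2\nu_e$. Lemma 2 yields the lower bound.

For the upper bound, by (4) and Chebyshev's inequality, it suffices to prove that
$$\|T_H(v)\|\le Cb\|v\|\qquad\text{for }v\in\mathcal V_e\text{ and balanced }H\text{ with }\|H\|_{\rm op}\le1.$$
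Split $v=v'+v''$ into degrees at most $b$ and degrees above $b$. Both parts belong to $\mathcal V_e$, since they inherit the symmetry in the coordinates of $N_i$.

For the low degrees, put $u=H^\top v'$. Lemma 1 gives $\|\delta(u)\|^2\le\mu(b+1)\|v\|^2$. Let $w_i(S)$ be the common value of $\hat v_i'(S\cup\{j\})$ over $j\in N_i\setminus S$, or zero if there is no such $j$. It vanishes unless $S\subseteq A_i$ and $|S|<b$. By balance, the coefficient of $X_S$ in $\sum_jD_ju_j$ is
$$\sum_iw_i(S)\sum_{j\in N_i\setminus S}H_{ij}=-\sum_{j\in S}(H^\top w(S))_j .$$
Its square is at most $b|w(S)|^2$, and $\sum_S|w(S)|^2\le b\|v\|^2$. Thus $\|T_H(v')\|\le Cb\|v\|$.

For the high degrees, put $\xi_i=v_i''\cdot(HX)_i$. If $\hat\xi_i(B)\ne0$, then $|B\cap A_i|\ge b$ and $|B\setminus A_i|\le1$. Fix $B'\subseteq B$ of size $\min(|B|,b+1)$. Each such $A_i$ contains $b$ elements of $B'$, so there are at most $(b+1)(b-1)$ such units. The Cauchy–Schwarz inequality gives $\|\sum_i\xi_i\|^2\le b^2\sum_i\|\xi_i\|^2$.

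Given $e_i$, the treatments in $N_i$ are exchangeable, and those outside $A_i$ keep their original independent law. For exchangeable variables and weights summing to zero, the second moment of the weighted sum is the sum of squared weights times half the mean squared difference of two of the variables. Hence
$$E[(HX)_i^2\mid e_i]\le\frac{1}{2pq}\sum_jH_{ij}^2\le\frac1{2pq}.$$
It follows that $\|T_H(v'')\|^2\le b^2\|v\|^2/(2pq)$. ∎
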